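# The Spectral Threshold for Optimal Kernel Testing from Linearly Many Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sample tests based on the maximum mean discrepancy (MMD) detect a squared discrepancy of order $1/n$ from $n$ observations, at the price of $n^2$ kernel evaluations. Known accelerations keep this rate at nearly linear cost when the eigenvalues of the kernel decay exponentially. Under polynomial decay $j^{-\beta}$, their guarantees require a superlinear power of $n$ for every $\beta$. We determine the tradeoff under polynomial decay. With $B$ evaluations, $n\le B\le n^2$, each corrupted by noise of size $\sigma$, the smallest detectable squared MMD is
$$n^{-1}+\sigma B^{-1/2}+B^{-(2\beta+1)/4},$$
up to constants if $\beta>3/2$ and up to logarithmic factors if $1<\beta\le3/2$. Hence $n$ exact evaluations give the optimal rate when $\beta>3/2$, while polynomially more are necessary when $\beta<3/2$. A single test attains the upper bound without knowing the spectrum. The lower bound holds for all adaptive procedures.

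## I. Introduction and Motivation

Kernel tests compare two distributions using only a similarity function, and so apply to images, sequences and graphs as readily as to vectors [1]. Their main expense is the kernel matrix. It has quadratically many entries, and each entry may require an alignment, a simulation or a physical experiment. In the last two cases, the entries are also noisy [10].

Kernel matrices are usually close to low rank, and fast tests exploit this [4]–[7]. We ask how many entries an optimal test needs when the spectrum decays at a given rate. In particular, we ask when a constant number of entries per observation is enough.

### A. Problem Description

Let $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ is a measurable map into the unit ball of a separable Hilbert space. We are given independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$. We wish to distinguish $P=Q$ from $\mathrm{MMD}^2\ge\delta$, where
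$$\mathrm{MMD}=\|\mathbb E_P\phi-\mathbb E_Q\phi\|.$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_{P,Q}=\frac12(\mathbb E_P\phi\phi^*+\mathbb E_Q\phi\phi^*)$. These are also the eigenvalues of the kernel integral operator under $(P+Q)/2$. Write $T(k)=\sum_{j>k}\lambda_j$, so that $T(0)\le1$.

An *envelope* is a nonincreasing sequence $\ell$ with $0\le\ell_j\le1/j$. We let $\mathcal P(\ell)$ be the class of triples $(\kappa,P,Q)$ with $\lambda_j\le\ell_j$ for all $j$. We write $\mathcal P_\beta$ when $\ell_j=j^{-\beta}$.

### B. Our Model

A test sees the data only through *queries*. A query names two observations $x,y$, possibly the same one, and returns $\kappa(x,y)+\zeta$. Given the data and all earlier answers, the law of $\zeta$ depends only on $(x,y)$ and satisfies
$$\mathbb E e^{u\zeta}\le e^{\sigma^2u^2/2}\quad\text{for all }u\in\mathbb R. \tag{1}$$
The bound $\sigma\in[0,1]$ is known, and $\sigma=0$ means exact evaluation. Queries may be randomized and may depend on earlier answers.

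Let $\delta^*(n,B,\sigma;\mathcal P)$ be the infimum of those $\delta$ for which some test with at most $B$ queries has both error probabilities at most $1/4$, uniformly over $\mathcal P$ and over noise satisfying (1).

### C. Landmarks and Residuals

An informal calculation explains the threshold. Project the features away from the span of $k$ well-chosen observations, called landmarks. The residual kernel then has entries of typical size $k^{1/2-\beta}$. From $N$ observations, its contribution to a small $\mathrm{MMD}^2$ can be estimated with error $k^{1/2-\beta}/N$.

Projecting one observation costs $k$ queries. Reaching error $1/n$ at scale $k$ therefore costs $nk^{3/2-\beta}$ queries. Over dyadic $k$, these costs sum to $O(n)$ exactly when $\beta>3/2$.

Two difficulties remain. Good landmarks must be found within the same budget, from noisy answers and without knowing $\beta$. We must also show that no other adaptive pattern of queries does better.

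### D. Notation

We write $\|\cdot\|$ for Hilbert and operator norms, $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm, and $\preceq$ for the semidefinite order. Positive constants $C,c$ may change from line to line. They depend at most on the decay exponent and the allowed error probability. We write $f\lesssim g$ for $f\le Cg$.

### E. Roadmap

Section II reviews earlier work. Section III states the results, Section IV gives examples, and Section V discusses what remains open. The two main arguments are in the Appendices.

## II. Related Work

### A. Fast Kernel Tests

Linear-time, block and incomplete U-statistics [1]–[3] average a subset of the kernel entries. They need quadratically many entries to reach the optimal rate [4, Prop. 2]. Compress Then Test [4] reaches that rate in nearly linear time for sufficiently smooth kernels and light-tailed data. Low-rank thinning [5] expresses such guarantees through the spectrum. Its cost is nearly linear under exponential decay, but exceeds $n$ by a power of $n$ under polynomial decay.

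Closest to our setting is the Nyström test of Chatalic et al. [6]; see [7] for Stein discrepancies. It compares every observation with a set of landmarks whose size is the effective dimension, which takes roughly $n^{1+1/\beta}$ evaluations. Our exponent $\max\{1,4/(2\beta+1)\}$ is smaller for every finite $\beta>1$, and we prove it optimal.

Random-feature tests [8] and the fast summation method of [9] use the coordinates of the data and the form of the kernel. They lie outside our model.

### B. Landmarks and Variance Reduction

Our landmark rule is a regularized form of randomly pivoted Cholesky [11], implemented by rejection sampling as in [12]. The use of the residual trace as a potential comes from those works. We add early termination, which controls the query cost, and an analysis under noise.

The estimator follows the multilevel Monte Carlo principle [13]. Removing a low-rank part and sampling the remainder is familiar from Hutch++ [14]. Inner products between independent batch means appear in [15].

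### C. Lower Bounds

Statistical lower bounds for kernel discrepancies are given in [16]. Kernel query lower bounds are known for supervised learning and clustering [17], [18]. Brennan, Bresler and Huang [19] study Wishart matrices observed on a fixed set of entries, whereas we must handle adaptively chosen entries. We pair opposite perturbations so that first-order terms cancel, a device used in Pfister's proof of the Mermin–Wagner theorem [20].

## III. Main Results

Our main theorem separates the effects of sample size, noise and spectrum.

**Theorem 1.** *Fix $\beta>1$ with $\beta\ne3/2$. For all sufficiently large $n$, all $n\le B\le n^2$ and all $\sigma\in[0,1]$,*
$$\frac1n+\frac{\sigma}{\sqrt B}+\frac{B^{-(2\beta+1)/4}}{\log B}\ \lesssim\ \delta^*(n,B,\sigma;\mathcal P_\beta)\ \lesssim\ \frac1n+\frac{\sigma}{\sqrt B}+B^{-(2\beta+1)/4}.$$
*For $\beta=3/2$, the same holds with the last term on the right multiplied by $\log^3B$. The test attaining the upper bound does not depend on $\beta$.*

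*Proof.* For the upper bound, apply Theorem 2 below with $\alpha=\min\{\beta-1,3/4\}$, for which $A_\alpha\le C$. Theorem 3 with $r=\lceil C\sqrt B\log B\rceil$ gives the lower bound $cB^{-(2\beta+1)/4}(\log B)^{1/2-\beta}$. This supplies the third term when $\beta\le3/2$. For larger $\beta$, that term is at most $1/n$.

For the other two terms, take the linear kernel and a unit vector $e$. First let $P$ and $Q$ be supported on $\{0,e\}$, with masses $1/2$ and $1/2+\varepsilon$ at $e$. The Kullback–Leibler divergence from the null $(P,P)$ is $O(n\varepsilon^2)$, even if all the data are revealed. Next let $P,Q$ be point masses at $0$ and $\varepsilon e$, with $N(0,\sigma^2)$ noise. By the chain rule, the divergence is at most $B\varepsilon^4/(2\sigma^2)$. In both cases $\mathrm{MMD}=\varepsilon$ and the rank is at most one. Pinsker's inequality finishes the proof. ∎

**Remark 1.** For $\beta>3/2$, Theorem 1 determines $\delta^*$ up to constants. A budget of $n$ queries then attains the rate $1/n$ if and only if $\sigma=O(n^{-1/2})$. For general $\beta>1$, the budget needed for that rate is $n+n^{4/(2\beta+1)}+\sigma^2n^2$, up to logarithms.

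The upper bound comes from a guarantee that holds for every spectrum. For $\alpha\in[0,3/4]$, define
$$A_\alpha=\max_{0\le k\le\sqrt B}(k+1)^\alpha T(k),\qquad 
\psi_\alpha(B)=\begin{cases}B^{1/4-\alpha/2},&\alpha<1/2,\\ \log^3B,&\alpha=1/2,\\ 1,&\alpha>1/2,\end{cases}$$
$$\delta_\alpha=\frac1n+\frac{\sigma}{\sqrt B}+\frac{A_\alpha\psi_\alpha(B)}{B}.$$

**Theorem 2.** *Fix $\gamma\in(0,1/2)$. Let $n$ be sufficiently large and $n\le B\le n^2$. There are an estimator and a test, depending only on $(n,B,\sigma,\gamma)$ and each making at most $B$ queries, such that the following hold for every $(\kappa,P,Q)$ and every $\alpha\in[0,3/4]$.*

1. *With probability at least $1-\gamma$, $|\widehat{\mathrm{MMD}}-\mathrm{MMD}|\le C\sqrt{\delta_\alpha}$.*
2. *The test has level at most $\gamma$. It has power at least $1-\gamma$ if $\mathrm{MMD}^2\ge C\delta_\alpha$.*

*Proof.* See Appendix A. ∎

The lower bound likewise holds for every envelope.

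**Theorem 3.** *There are absolute constants $C,c$ such that, for every envelope $\ell$, all $n,\sigma$, all $B\ge2$ and every integer $r$ with $C\sqrt B\log B\le r\le B$,*
$$\delta^*(n,B,\sigma;\mathcal P(\ell))\ge c\,\ell_{r+1}\sqrt{r/B}.$$
*This holds even if the kernel is known to be linear and is evaluated exactly.*

Our tool for Theorem 3 is the following result. A Wishart matrix of rank $r$ hides a deterministic shift about as well as independent noise would, until nearly $r^2$ entries have been read.

**Theorem 4.** *There are absolute constants $C,c$ with the following property. Let $N\ge4$, $1\le m\le N$, $2B\le m^2$ and $r\ge Cm\log N$. Let $X\in\mathbb R^{N\times r}$ have independent $N(0,1/r)$ entries, and put $W=XX^\top$. Let $H$ be a fixed symmetric matrix with zero diagonal and $|H_{ij}|\le t$, where $rBt^2\le c$.*

*Suppose an algorithm reads the diagonal of its input and at most $B$ other adaptively chosen entries. Then its acceptance probabilities on $W+H$ and $W-H$ differ by at most $1/10$.*

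*Proof.* See Appendix B. ∎

*Proof of Theorem 3.* Let $g\sim N(0,I_r/r)$, conditioned on $\|g\|\le2$. Put $s=r\ell_{r+1}/5$ and $t=c'/\sqrt{rB}\le1/r$, with $c'$ small. Let $P$ and $Q$ be the laws of $\sqrt s\,(g,\sqrt t)$ and $\sqrt s\,(g,-\sqrt t)$.

Both laws are supported in the unit ball of $\mathbb R^{r+1}$. Their second-moment matrices are diagonal with entries at most $s/r\le\ell_{r+1}$. Thus $(P,P)$ and $(P,Q)$ lie in $\mathcal P(\ell)$, and the latter has $\mathrm{MMD}^2=4st$.

By relabeling observations in order of first use, we may assume that the test uses only the first $2B$ from each sample. Put $N=4B$ and $m=\lceil\sqrt{2B}\rceil$. Removing the conditioning on $g$ changes any probability by at most $Ne^{-r/2}\le0.01$.

Let $v\in\{\pm1\}^N$ record the sample labels. After division by $s$, the two kernel matrices are distributed as $W+t\mathbf 1\mathbf 1^\top$ and $W+tvv^\top$. Subtracting a known matrix turns these into $W\pm H$, with $H=t(\mathbf 1\mathbf 1^\top-vv^\top)/2$. By Theorem 4, the rejection probabilities differ by at most $0.12$. So the two errors cannot both be at most $1/4$. ∎

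Together, the bounds determine the cost exponent of any envelope, however irregular.

**Corollary 1.** *For an envelope $\ell$, let $\beta=\liminf_j\log(1/\ell_j)/\log j$. Then*
$$\inf\{b\ge1:\ \delta^*(n,\lfloor n^b\rfloor,0;\mathcal P(\ell))=O(1/n)\}=\max\Big\{1,\frac4{2\beta+1}\Big\}.$$

*Proof.* Suppose $b\le2$ exceeds the right side. Choose $\alpha\in[0,3/4]\setminus\{1/2\}$, either zero or less than $\beta-1$, with $b(2\alpha+3)\ge4$. Then $A_\alpha$ is bounded, and Theorem 2 gives the rate $1/n$.

Now suppose $1\le b<4/(2\beta+1)$. Choose $\beta'>\beta$ with $b(2\beta'+1)<4$. Infinitely many $r$ satisfy $\ell_{r+1}\ge(r+1)^{-\beta'}$. For each, take the largest $n$ such that $B=\lfloor n^b\rfloor$ obeys $C\sqrt B\log B\le r$. Then $r=n^{b/2+o(1)}$. Theorem 3 gives $\delta^*\ge n^{-b(2\beta'+1)/4-o(1)}$, which is not $O(1/n)$. ∎

## IV. Examples

*a) Kernels of finite smoothness.* Suppose the reproducing kernel Hilbert space embeds continuously in the Sobolev space $H^s([0,1]^d)$, and $P,Q$ have bounded densities. Then $\lambda_j=O(j^{-2s/d})$, so $n$ queries suffice whenever $s>3d/4$. At $s=d$, for instance, the Nyström cost is about $n^{3/2}$.

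*b) Simulated kernels.* Suppose a query averages $S$ independent unbiased trials with values in $[0,1]$, as for quantum kernels [10]. Hoeffding's lemma gives (1) with $\sigma=1/(2\sqrt S)$. For $\beta>3/2$, it suffices to measure $n$ entries with $S=n$ trials each.

*c) Other discrepancies.* The estimator in Appendix A applies to the norm of the mean of any bounded random vector whose inner products can be queried. This includes kernel Stein discrepancies with a bounded Stein kernel. It also includes the Hilbert–Schmidt independence criterion, through $(\phi(X)-\phi(X'))\otimes(\phi'(Y)-\phi'(Y'))$. The relevant spectrum is that of the vector's second-moment operator.

## V. Discussion

We have determined the query cost of optimal MMD testing under polynomial decay, and located the threshold for linear cost at $\beta=3/2$. Several questions remain.

### A. Sharper Bounds

For $\beta\le3/2$, our bounds differ by logarithmic factors. For irregular spectra, Corollary 1 gives the worst exponent over sample sizes, but not the cost at each $n$. For example, Theorem 2 uses $O(n\sqrt r\log^3n)$ exact queries for a kernel of rank $r$. We have not proved a matching bound when $r$ is a small power of $n$.

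### B. Arithmetic Cost

We count kernel evaluations only. Our procedure also performs dense linear algebra on matrices of order at most $\sqrt B$. We do not claim linear total running time.

### C. Other Models

The lower bound does not apply to procedures that inspect the coordinates of the data. The upper bound uses unbiased errors, and its behavior under systematic errors remains to be studied.

## Appendix A: Proof of Theorem 2

Put $\xi_i=(\phi(X_i)-\phi(Y_i))/2$, $\mu=\mathbb E\xi$, $\Sigma=\mathbb E\xi\xi^*$ and $\theta=\|\mu\|^2=\mathrm{MMD}^2/4$. Then $\|\xi\|\le1$ and $\Sigma\preceq\Sigma_{P,Q}$. Four queries yield a *measurement* of $\langle\xi_i,\xi_j\rangle$ whose error satisfies (1). Conditioning on $\xi_i$ will mean conditioning on $(X_i,Y_i)$.

We first allow an unlimited stream of observations, and use $O(n)$ observations and $O(B)$ queries in expectation. We enforce the exact limits at the end.

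Let $m$ be the largest power of two not exceeding $\min\{\sqrt B,\sigma^{-2}\}$. Set
$$\rho=C_0\sigma\sqrt m+m/n,$$
where $C_0\ge10$ is a large constant depending on $\gamma$. Either $m>\sqrt B/2$ or $m>1/(2\sigma^2)$. Since $n\le B\le n^2$, in both cases
$$1/(4m)\le\rho\le C_0+1. \tag{2}$$

We choose landmarks $z_1,\dots,z_m$, some of which may be zero. When $z_j$ is chosen, we take fresh measurements of $\langle z_i,z_j\rangle$ for $i\le j$. Inner products with a zero landmark are set to zero. Let $G_j$ be the resulting symmetric $j\times j$ matrix, and let $\Gamma_j$ be the pseudoinverse of $G_j+\rho I$. We write $a_{[i]}$ for the first $i$ coordinates of a vector $a$.

**Choosing $z_{j+1}$.** Draw a fresh proposal $\xi$ and an independent $U\sim\mathrm{Unif}[0,1+\rho]$. For $i=0,\dots,j$, perform the following stage.

1. With probability $1/(2m)$, abandon the round and set $z_{j+1}=0$.
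2. If $i=0$, take a measurement $g$ of $\|\xi\|^2$. Otherwise, take two measurements $a_i,b_i$ of $\langle z_i,\xi\rangle$.
3. Compute $\hat e_i=g-a_{[i]}^\top\Gamma_ib_{[i]}$. If $U>|\hat e_i|+\rho$, discard $\xi$ and $U$ and start again with a new proposal.

A proposal that passes every stage becomes $z_{j+1}$.

A round has at most $2m$ stages in expectation, so selection uses $O(m^2)=O(B)$ queries in expectation. A proposal with $U\le\rho$ always ends its round. The expected total number of proposals is therefore at most $m(1+\rho)/\rho\le2n$.

For the analysis, let $Z_jv=(\langle z_i,v\rangle)_{i\le j}$, and define
$$R_j=(I+Z_j^*Z_j/\rho)^{-1},\qquad \widetilde R_j=I-Z_j^*\Gamma_jZ_j,$$
$$\tau_j=\operatorname{tr}(\Sigma R_j),\qquad h_j=\|\Sigma^{1/2}R_j\Sigma^{1/2}\|_F.$$
Here $R_0=\widetilde R_0=I$, and $R_j,\tau_j,h_j$ are nonincreasing in $j$. Since $\Sigma^{1/2}R_j\Sigma^{1/2}\preceq\Sigma_{P,Q}$, separating its $k$ largest eigenvalues gives
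$$\tau_j\le\sqrt k\,h_j+T(k). \tag{3}$$
Let $\mathcal E_j$ be the event $\|G_j-Z_jZ_j^*\|\le\rho/2$. These events decrease with $j$.

**Lemma 1.** *We have $\Pr(\mathcal E_m)\ge1-\gamma/4$. On $\mathcal E_j$,*
$$\tfrac12R_j\preceq\widetilde R_j\preceq\tfrac32R_j,\qquad \widetilde R_j\preceq I.$$
*Fix the landmarks and $G_j$ in this event. Let $a,b$ have mutually independent coordinates of variance at most $s^2$, with means $Z_ju$ and $Z_jv$. Then $a^\top\Gamma_jb$ has mean $\langle u,(I-\widetilde R_j)v\rangle$ and variance at most*
$$\frac{3s^2}{\rho}\big(\langle u,R_ju\rangle+\langle v,R_jv\rangle\big)+\frac{4ms^4}{\rho^2}. \tag{4}$$

*Proof.* For a fixed unit vector $w$, the quantity $w^\top(G_m-Z_mZ_m^*)w$ is a martingale sum with sub-Gaussian variance proxy $2\sigma^2$. A $1/4$-net of the sphere gives $\Pr(\mathcal E_m^c)\le2\cdot9^me^{-C_0^2m/64}\le\gamma/4$.

On $\mathcal E_j$, the matrix $D=G_j+\rho I-Z_jZ_j^*$ lies between $\rho I/2$ and $3\rho I/2$. The Woodbury identity gives $\widetilde R_j=(I+Z_j^*D^{-1}Z_j)^{-1}$, which implies the comparisons. Also $\|\Gamma_j\|\le2/\rho$.

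For $w=\Gamma_jZ_jv$ we have $v=\widetilde R_jv+Z_j^*w$ and $Z_j\widetilde R_jv=Dw$. Hence
$$\langle v,\widetilde R_jv\rangle=\|\widetilde R_jv\|^2+w^\top Dw\ge\rho\|w\|^2/2.$$
The variance is at most $s^2(\|\Gamma_jZ_ju\|^2+\|\Gamma_jZ_jv\|^2)+s^4\|\Gamma_j\|_F^2$, and (4) follows. ∎

**Lemma 2.** *For $j<m$, on $\mathcal E_j$,*
$$\mathbb E[\tau_j-\tau_{j+1}\mid\text{first }j\text{ rounds}]\ \ge\ \frac{c\,h_j^2}{\tau_j+\rho+m^{-1}\sum_{i<j}\tau_i}.$$

*Proof.* Fix a proposal $\xi$, and imagine all its measurements taken in advance. Put $e_i=\langle\xi,R_i\xi\rangle$. By Lemma 1, $\hat e_i$ has mean in $[e_i/2,3e_i/2]$ and variance at most
$$\sigma^2+\frac{6\sigma^2e_i}{\rho}+\frac{4m\sigma^4}{\rho^2}\le\frac{3(e_i+\rho)^2}{C_0^2m}.$$
Thus stage $i$ is passed with probability at most $\mathbb E|\hat e_i|+\rho\le3(e_i+\rho)$.

By Chebyshev's inequality and a union bound, with probability at least $1/2$ we have $\hat e_i+\rho\ge(e_i+\rho)/4\ge(e_j+\rho)/4$ for every $i\le j$. Independently, with probability at least $1/2$, no stage calls for abandonment. The acceptance probability therefore satisfies
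$$\pi(\xi)\ge\frac{e_j+\rho}{16(1+\rho)}.$$

Let $p$ be the probability that a fresh proposal ends the round, by acceptance or abandonment. Since $\mathbb E_\xi e_i=\tau_i$, (2) gives
$$p\le3(\tau_j+\rho)+\frac1{2m}\Big(1+3\sum_{i<j}(\tau_i+\rho)\Big)\lesssim\tau_j+\rho+\frac1m\sum_{i<j}\tau_i.$$
By the Sherman–Morrison formula, accepting $\xi$ lowers $\tau_j$ by $\langle\xi,R_j\Sigma R_j\xi\rangle/(e_j+\rho)$. Proposals are independent trials, so the expected decrease in the round is
$$\frac1p\,\mathbb E_\xi\Big[\pi(\xi)\frac{\langle\xi,R_j\Sigma R_j\xi\rangle}{e_j+\rho}\Big]\ge\frac{c\,h_j^2}{p}.\qquad∎$$

**Lemma 3.** *Let $x_i=\mathbb E[\tau_i1_{\mathcal E_i}]$, $y_i=\mathbb E[h_i1_{\mathcal E_i}]$ and $f_i=A_\alpha(i+1)^{-\alpha}+\rho$. For $0\le i\le m$,*
$$x_i\lesssim f_i,\qquad y_i\lesssim f_i/\sqrt{i+1}.$$

*Proof.* Both $x_i$ and $y_i$ are nonincreasing. Lemma 2 and the Cauchy–Schwarz inequality give
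$$y_i^2\lesssim(x_i-x_{i+1})\Big(x_i+\rho+\frac1m\sum_{l<i}x_l\Big).$$
Let $\bar x_j=j^{-1}\sum_{l<j}x_l$. For $2\le2j\le m$ and $j\le i<2j$, the last factor is at most $2\bar x_j+\rho$. Summing over these $i$ yields
$$y_{2j}\le C(\bar x_j+\rho)/\sqrt j. \tag{5}$$

Put $K=\max_{i\le m}x_i/f_i$. For $i\ge2$, let $j=\lfloor i/2\rfloor\ge(i+1)/4$. Since $\alpha\le3/4$,
$$\bar x_j\le K(4A_\alpha j^{-\alpha}+\rho)\le16Kf_i.$$
Apply (3) with $k=\lfloor\varepsilon j\rfloor$, where $0<\varepsilon<1$, and then (5):
$$x_i\le x_{2j}\le\big(4/\varepsilon+C\sqrt\varepsilon\,(16K+1)\big)f_i.$$
For $i\le1$, we have $y_i\le x_i\le T(0)\le2f_i$. Choosing $\varepsilon$ so that $16C\sqrt\varepsilon\le1/2$ shows that $K\lesssim1$. The bound on $y_i$ now follows from (5). ∎

**The estimator.** Use the levels $k\in\{0,1,2,4,\dots,m\}$. For $k<m$, let $k^+$ be the next level, and put $m^+=m$. Set $N_m=\lceil\sqrt B\rceil$. For $k<m$, set
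$$w_k=\Big(1+\min\Big\{\log_2(k+1),\log_2\frac m{k+1}\Big\}\Big)^2,\qquad 
N_k=\Big\lceil\frac{\min\{n,B/(k+1)\}}{w_k}\Big\rceil.$$

At level $k$, draw two fresh batches of $N_k$ observations, with means $u$ and $v$. Measure each observation against the first $k^+$ landmarks. Averaging gives estimates $a$ of $Z_{k^+}u$ and $b$ of $Z_{k^+}v$. At level $m$, also measure all $N_m^2$ inner products between the two batches, and call their average $g$. Define
$$\hat\theta_k=a^\top\Gamma_{k^+}b-a_{[k]}^\top\Gamma_kb_{[k]}\quad(k<m),\qquad 
\hat\theta_m=g-a^\top\Gamma_mb,\qquad \hat\theta=\sum_k\hat\theta_k.$$
Since $\sum_k1/w_k\lesssim1$, this uses $O(n)$ observations and $O(B)$ queries.

**Lemma 4.** *Conditionally on the selection phase, on $\mathcal E_m$, the estimator $\hat\theta$ has mean $\theta$ and variance at most $C(\theta\Delta+\Delta^2)$, where*
$$\Delta=\sum_k\Delta_k,\qquad \Delta_k=\frac{h_k+\tau_k/\sqrt m+\sigma}{N_k}.$$

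*Proof.* Given its batches, $\hat\theta_k$ has mean $\langle u,(\widetilde R_k-\widetilde R_{k^+})v\rangle$ for $k<m$, and $\langle u,\widetilde R_mv\rangle$ for $k=m$. The batches are independent, so the expectations telescope to $\langle\mu,\widetilde R_0\mu\rangle=\theta$.

Write $N=N_k$ and let $l\in\{k,k^+\}$. The covariances of $u$ and $v$ are at most $\Sigma/N$. Hence
$$\operatorname{Var}\langle u,\widetilde R_lv\rangle\le\frac{2\langle\mu,\widetilde R_l\Sigma\widetilde R_l\mu\rangle}{N}+\frac{\|\Sigma^{1/2}\widetilde R_l\Sigma^{1/2}\|_F^2}{N^2}\lesssim\frac{\theta h_k}{N}+\frac{h_k^2}{N^2}.$$
Here we used $\|\widetilde R_l^{1/2}\Sigma\widetilde R_l^{1/2}\|\le3h_k/2$ and $\widetilde R_l\preceq I$.

For the measurement errors, apply (4) with $s^2=\sigma^2/N$, and note that $\mathbb E\langle u,R_lu\rangle\le\theta+\tau_k/N$. Including the error in $g$, they contribute variance at most a constant times
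$$\frac{\sigma^2}{\rho}\Big(\frac\theta N+\frac{\tau_k}{N^2}\Big)+\frac{\sigma^2}{N^2}.$$
Since $\sigma^2/\rho\le\sigma/\sqrt m$, we obtain $\operatorname{Var}\hat\theta_k\lesssim\theta\Delta_k+\Delta_k^2$. The levels are conditionally independent, so their variances add. ∎

We now complete the proof. By Lemma 3 and $\sigma\le\rho/\sqrt m$,
$$\mathbb E[\Delta_k1_{\mathcal E_m}]\lesssim\frac{\min\{1,f_k\}}{\sqrt{k+1}\,N_k}.$$
The bound by $1$ is the case $\alpha=0$ of that lemma, together with (2). The levels $k<m$ therefore contribute at most a constant times
$$\frac1n\sum_k\frac{w_k}{\sqrt{k+1}}+\frac1B\sum_kw_k\Big(A_\alpha(k+1)^{1/2-\alpha}+\rho\sqrt{k+1}\Big)\lesssim\frac1n+\frac{A_\alpha\psi_\alpha(B)+\rho\sqrt m}{B}.$$
This is $O(\delta_\alpha)$, because $\rho\sqrt m/B\lesssim\sigma/\sqrt B+1/n$.

If $m>\sqrt B/2$, level $m$ contributes $O(f_m\sqrt m/B)=O(\delta_\alpha)$. Otherwise $m>1/(2\sigma^2)$, and it contributes $O(1/\sqrt{mB})=O(\sigma/\sqrt B)$.

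Markov's and Chebyshev's inequalities now give, with probability at least $1-3\gamma/4$,
$$|\hat\theta-\theta|\le C\big(\delta_\alpha+\sqrt{\theta\delta_\alpha}\big). \tag{6}$$

Stop and output zero if the procedure would exceed $C'n$ observations or $C'B$ queries. For large $C'$, this has probability at most $\gamma/4$. Running with $n'=\lfloor n/C'\rfloor$ and $B'=\min\{\lfloor B/C'\rfloor,n'^2\}$ enforces the limits $n$ and $B$, and increases $\delta_\alpha$ by at most a constant factor. Part 1 follows from (6) with $\widehat{\mathrm{MMD}}=2\max\{\hat\theta,0\}^{1/2}$.

For part 2, make $L=\lceil1/\gamma\rceil$ runs, each with failure probability $\gamma/L$ and, after the same rescaling, budget $B/L$. The first run uses the original data. Each other run swaps every pair $(X_i,Y_i)$ independently with probability $1/2$. Reject if the first value of $\hat\theta$ is strictly the largest.

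When $P=Q$, the $L$ values are exchangeable, so the level is at most $1/L$. For any $P,Q$, the swapped vectors are i.i.d. with mean zero and second moment $\Sigma$. Hence, with probability at least $1-\gamma$, every swapped value is at most $C\delta_\alpha$ and the first value obeys (6). The test then rejects once $\theta$ exceeds a sufficiently large multiple of $\delta_\alpha$. ∎

## Appendix B: Proof of Theorem 4

Notation in this appendix is independent of Appendix A, and all constants are absolute. By averaging, we may assume that the algorithm is deterministic.

For each possible set of queries, we construct a map of $X$ that shifts the queried entries of $W$ by prescribed amounts. We then bound how much this map distorts the Gaussian measure.

Write $x_i$ for the rows of $X$. Call $X$ *good* if $\|W_{SS}-I\|<1/10$ for every index set with $|S|\le3m$. Good matrices form an open set. For a fixed $S$, the singular values of the submatrix with rows in $S$ lie in $1\pm(\sqrt{|S|/r}+u)$ with probability at least $1-2e^{-ru^2/2}$ [21, Thm. II.13]. A union bound shows that $X$ is good with probability at least $0.999$.

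Fix a graph $E$ on $\{1,\dots,N\}$ with at most $B$ edges. Let $d_i$ be its degrees, and put $\omega_i=1+d_i/m$. Orient each edge toward its endpoint of larger degree, breaking ties by index. A vertex of out-degree $o$ has $o$ neighbors of degree at least $o$, so $o^2\le2B\le m^2$.

Let $O(i)$ consist of $i$ and its out-neighbors. Let $\mathcal A$ be the space of $N\times N$ matrices supported on $\{(i,j):j\in O(i)\}$. For any matrix or column vector $U$ with $N$ rows $u_i$, define
$$|U|^2=\sum_i\omega_i\|u_i\|^2.$$
Operator and Frobenius norms of maps between such spaces refer to this weighted norm.

For a symmetric matrix $H$, let $H_E\in\mathcal A$ be its restriction to that support, with the diagonal halved. Put
$$F(U)=(UU^\top)_E,\qquad J_UV=(UV^\top+VU^\top)_E.$$
Then $F(X+U)=F(X)+J_XU+F(U)$. The Cauchy–Schwarz inequality gives
$$|J_UV|\le2|U||V|,\qquad |F(U)|\le|U|^2. \tag{7}$$
Each oriented edge carries the smaller of its two endpoint weights. Summing over an orthonormal basis therefore gives
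$$\|J_U\|_F^2\le\sum_i(1+d_i)\|u_i\|^2\le m|U|^2. \tag{8}$$
Finally, define $\mathsf Pa=aX$ for $a\in\mathcal A$, and $M=J_X\mathsf P$.

**Lemma 5.** *If $X$ is good, then $\|\mathsf P\|^2\le1.1$, $\|J_X\|\le3$ and $\|M-I\|\le1/4$.*

*Proof.* The first claim follows from $|O(i)|\le m+1$. For the others, write
$$(J_XU)_{ij}=\langle u_i,x_j\rangle+1_{i\ne j}\langle x_i,u_j\rangle.$$
The first term has squared norm at most $1.1|U|^2$. When $U=aX$, it differs from $a$ by at most $|a|/10$.

For the second term, fix $j$. Sort its in-neighbors by decreasing weight, and split them into consecutive groups of size $m$, the last possibly smaller. The largest weight in each group after the first is at most the average weight in the preceding group. So the group maxima sum to at most
$$\omega_j+\frac1m\sum_{i\to j}\omega_i\le\omega_j+\frac{d_j}m+\frac{2B}{m^2}\le2\omega_j.$$

Each group $S$ satisfies $\sum_{i\in S}\langle x_i,u_j\rangle^2\le1.1\|u_j\|^2$. When $U=aX$, this sum is at most $\|a_j\|^2/100$, because $S$ is disjoint from $O(j)$ and $|S\cup O(j)|\le3m$. The second term thus has norm at most $\sqrt{2.2}\,|U|$ in general, and at most $\sqrt2\,|a|/10$ when $U=aX$. Adding the bounds proves the lemma. ∎

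Let $\varphi$ be the density of $X$.

**Lemma 6.** *There are constants $c_0,C_1$ with the following property. For each $h\in\mathcal A$ with $|h|\le c_0$, there is a smooth injective map $\Phi_h$ on the good set such that $F(\Phi_hX)=F(X)+h$.*

*Moreover, for each good $X$ there is a linear functional $s$ on $\mathcal A$, not depending on $h$, such that*
$$L_h:=\frac{\varphi(\Phi_hX)}{\varphi(X)}\,|\det D\Phi_h(X)|\ \ge\ \exp\big(s(h)-C_1(r+\Lambda)|h|^2\big), \tag{9}$$
*where $\Lambda=\max\{|s(F(w))|:w\in\mathbb R^N,\ |w|\le1\}$.*

*Proof. Construction.* By Lemma 5 and (7), for small $c_0$ the map $a\mapsto M^{-1}(h-F(aX))$ is a contraction of the ball $|a|\le3c_0$. It also preserves the ball $|a|\le2|h|$. Its unique fixed point therefore satisfies
$$Ma+F(aX)=h,\qquad |a|\le2|h|. \tag{10}$$
By the implicit function theorem, $a$ depends smoothly on $X$. Set $\Phi_hX=(I+a)X$. Then (10) gives the required shift.

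Let $\mathsf a$ denote left multiplication by $a$ on $\mathbb R^{N\times r}$. Since all weights are at least one, $\|\mathsf a\|\le|a|$ and $\|\mathsf a\|_F\le\sqrt r\,|a|$.

*Injectivity.* Suppose good $X,X'$ have the same image, with fixed points $a,a'$. Then $F(X')=F(X)$, and
$$V:=X'-X=(I+a')^{-1}(a-a')X.$$
Thus $J_XV+F(V)=0$, which implies $|M(a-a')|\le Cc_0|a-a'|$. For small $c_0$, Lemma 5 forces $a=a'$, and so $X=X'$.

*Jacobian.* Put $G=I+\mathsf a$ and $Y=GX$. Differentiating $Y=GX$ and $F(Y)=F(X)+h$ gives $dY=G\,dX+\mathsf P\,da$ and $J_Y\,dY=J_X\,dX$. The map $J_Y\mathsf P=M+J_{aX}\mathsf P$ is invertible, so
$$D\Phi_h=G-\mathsf P(J_Y\mathsf P)^{-1}(J_YG-J_X).$$
Let $\Pi=\mathsf PM^{-1}J_X$, which has norm at most $5$. Two applications of $\det(I+AA')=\det(I+A'A)$ give
$$\det D\Phi_h=\det G\,\frac{\det(J_XG^{-1}\mathsf P)}{\det(J_Y\mathsf P)}=\frac{\det\big(I+\mathsf a(I-\Pi)\big)}{\det\big(I+M^{-1}J_{aX}\mathsf P\big)}.$$

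Both perturbations of the identity in the last expression are linear in $a$. They have operator norm $O(|a|)$. By (8) and $m\le r$, they have Frobenius norm $O(\sqrt r\,|a|)$. For $\|A\|\le1/2$, the power series of the logarithm gives $|\log\det(I+A)-\operatorname{tr}A|\le\|A\|_F^2$. Also,
$$\log\frac{\varphi(Y)}{\varphi(X)}=-r\operatorname{tr}(X^\top aX)-\frac r2\operatorname{tr}(X^\top a^\top aX).$$
Hence $\log L_h\ge s_0(a)-Cr|a|^2$, where $s_0$ is a linear functional depending only on $E$ and $X$.

Put $s=s_0\circ M^{-1}$. By (10), $s_0(a)=s(h)-s(F(aX))$. Now $F(aX)$ is the sum of $F(w)$ over the columns $w$ of $aX$. Thus $|s(F(aX))|\le\Lambda|aX|^2\lesssim\Lambda|h|^2$, which proves (9). ∎

From now on, $E$ is the random graph of off-diagonal entries read by the algorithm on input $W$. The weights, $s$, $\Lambda$ and $L_h$ all refer to this graph. Let $\mathrm{out}(\cdot)\in\{0,1\}$ denote the algorithm's output.

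**Lemma 7.** *For every fixed symmetric $H'$ and each $o\in\{0,1\}$,*
$$\mathbb E\big[L_{H'_E};\ X\text{ good},\ |H'_E|\le c_0,\ \mathrm{out}(W)=o\big]\le\Pr[\mathrm{out}(W-H')=o].$$

*Proof.* Fix a value of $E$ with $|H'_E|\le c_0$. Let $S$ be the set of good $X$ on which the algorithm reads exactly $E$ and outputs $o$. For $X\in S$ and $Y=\Phi_{H'_E}X$, the matrices $YY^\top-H'$ and $XX^\top$ agree on $E$ and on the diagonal. The algorithm therefore runs identically on them.

By change of variables, $\mathbb E[L_{H'_E};S]$ is the Gaussian measure of $\Phi_{H'_E}(S)$. This is at most the probability that the algorithm reads exactly $E$ and outputs $o$ on input $W-H'$. Sum over $E$. ∎

The term $\Lambda$ in (9) carries the effect of adaptivity. We bound it by applying Lemma 7 to a family of sparse shifts.

**Lemma 8.** *With probability at least $0.998$, $X$ is good and $\Lambda\le Cr$.*

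*Proof.* Put $\eta=\min\{c_0,1/(18C_1)\}$. Let $\mathcal V$ be the set of vectors in $(N^{-2}\mathbb Z\cap[-1,1])^N$ with at most $2m$ nonzero entries. Consider the matrices
$$H'=\pm\eta\,2^k(uv^\top+vu^\top),\qquad u,v\in\mathcal V,\quad k\in\mathbb Z,\quad \frac1{8N}\le2^k\le N^4.$$
There are $e^{O(m\log N)}\le10^{-3}e^r$ of them. Sum Lemma 7 over $o$, then apply Markov's inequality and a union bound. With probability at least $0.998$, $X$ is good and $L_{H'_E}\le e^r$ for every such $H'$ with $|H'_E|\le c_0$. On this event, (9) gives
$$|s(H'_E)|\le r+C_1(r+\Lambda)|H'_E|^2$$
for all these matrices.

For $u,v\in\mathcal V$, either $J_uv=0$ or $N^{-4}\le|J_uv|\le2\sum_i\omega_i\le4N$. In the second case, some allowed $k$ gives $\eta/2<|H'_E|\le\eta$. Therefore
$$|s(J_uv)|\le\big(2r/\eta+C_1\eta(r+\Lambda)\big)|J_uv|\qquad(u,v\in\mathcal V). \tag{11}$$

Take a maximizer in the definition of $\Lambda$, and round its entries toward zero to the grid $N^{-2}\mathbb Z$. The resulting vector $w$ has $|w|\le1$, and lies within $N^{-2}\sqrt{2N}\le1/4$ of the maximizer. Since $s\circ F$ is a quadratic form of norm $\Lambda$, we have $|s(F(w))|\ge\Lambda/2$.

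Split the vertices into blocks. Block $0$ contains the at most $m$ vertices with $d_i>m$, together with the $m$ remaining vertices of largest $|w_i|$. Blocks $1,2,\dots$ contain the other vertices, $m$ at a time, in decreasing order of $|w_i|$. Their weights are at most $2$.

Let $w^b\in\mathcal V$ be the restriction of $w$ to block $b$, and put $q_b=\|w^b\|_\infty$. The ordering gives $\sum_{b\ge1}q_b^2\le1/m$. We bound three kinds of terms.

- By (7), $|J_{w^0}w^0|\le2$.
- Let $d_i^b$ count the neighbors of $i$ in block $b$. Since $d_i\le m\omega_i$,
$$\sum_{b\ge1}|J_{w^0}w^b|\le\sum_{b\ge1}q_b\Big(2\sum_iw_i^2d_i^b\Big)^{1/2}\le\Big(\frac2m\sum_iw_i^2d_i\Big)^{1/2}\le\sqrt2.$$
- Let $e_{bb'}$ count ordered adjacent pairs in blocks $b,b'$, so that $\sum e_{bb'}\le m^2$. Treating off-diagonal and diagonal entries separately,
$$\sum_{b,b'\ge1}|J_{w^b}w^{b'}|\le2\sum_{b,b'\ge1}q_bq_{b'}\sqrt{e_{bb'}}+\sqrt2\sum_iw_i^2\le2+\sqrt2.$$

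Altogether, $\sum_{b,b'\ge0}|J_{w^b}w^{b'}|\le4+3\sqrt2<9$. Since $2F(w)=\sum_{b,b'}J_{w^b}w^{b'}$, inequality (11) yields
$$\Lambda\le18r/\eta+9C_1\eta(r+\Lambda)\le18r/\eta+(r+\Lambda)/2.$$
Hence $\Lambda\le Cr$. ∎

To obtain Theorem 4, let $H$ be as in its statement. If $o_i\le m$ denotes the out-degree of $i$, then
$$|H_E|^2\le t^2\sum_i\omega_io_i\le3Bt^2.$$
For small $c$, this is at most $c_0^2$. On the event of Lemma 8, apply (9) to $H_E$ and $-H_E$. The linear terms cancel, leaving
$$\sqrt{L_{H_E}L_{-H_E}}\ge e^{-CrBt^2}.$$

Let $p_\pm(o)=\Pr[\mathrm{out}(W\pm H)=o]$. Lemma 7 and the Cauchy–Schwarz inequality give
$$\sum_o\sqrt{p_+(o)p_-(o)}\ge0.998\,e^{-CrBt^2}\ge0.995$$
when $c$ is small enough. The total variation distance between $p_+$ and $p_-$ is therefore at most $\sqrt{1-0.995^2}<1/10$. ∎
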